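# Adaptive Teaching of Temporal Logic Formulas to Learners with Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In machine teaching, a teacher selects demonstrations that lead a learner to a target hypothesis. For temporal logic formulas and learners with local preferences, Xu, Chen and Topcu gave an integer programming teacher with a logarithmic approximation ratio. Their guarantee needs one condition on the preferences and one on the demonstrations. We remove the condition on the preferences. One integer program of polynomial size gives a polylogarithmic ratio for every preference function, and one of quasi-polynomial size gives a logarithmic ratio. Both results cover the number of demonstrations and their total length. For teachers that optimize one demonstration at a time, we halve the earlier ratio and extend it to all preferences, with matching lower bounds. Without the condition on the demonstrations, the optimal cost for $n$ hypotheses is PSPACE-hard to approximate within $n^{1-\epsilon}$.

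## 1 Introduction

Machine teaching asks for the cheapest data that make a given learner adopt a given hypothesis. When the hypotheses are task specifications in temporal logic, the data are labeled trajectories. A learner with *local* preferences replaces a refuted formula in a way that depends on that formula. The teacher must then decide both what to refute and along which route to lead the learner.

Xu, Chen and Topcu [1, Theorem 3], building on Chen et al. [2], bound the approximation ratio of their myopic teacher TLIP by $2(\log|\tilde\Phi|+1)$ for local preferences. Here $\tilde\Phi$ consists of the formulas that the learner initially ranks at least as high as the target. They assume that no hypothesis offers a shortcut to the target (Condition 1), and that demonstrations can be weakened at will (Condition 2). Condition 1 excludes the learners for whom a well-chosen route helps. For such learners, both papers use hand-designed intermediate targets, with no general approximation guarantee.

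In this paper, we dispense with Condition 1. Our main tool compresses an optimal adaptive teacher, whose decision tree may be exponentially large, into a small plan that an integer program can find. The table gives the ratios for the number of demonstrations under Condition 2. The *shortcut depth* $d$ equals 1 under Condition 1.

| Result | Preferences | Integer programs | Ratio |
|---|---|---|---|
| [1, 2] | Condition 1 | single demonstration | $2(\log\lvert\tilde\Phi\rvert+1)$ |
| Theorem 1(a) | arbitrary | polynomial size | $\min\{d,\ O(\log^2 n\,(\log\log n)^2)\}$ |
| Theorem 1(b) | arbitrary | quasi-polynomial size | $1+\lceil\log_2 n\rceil$ |
| Theorem 2 | arbitrary | single demonstration | $1+\ln\lvert\tilde\Phi\rvert+(d-1)(1+\ln n)$ |

**Related Work**

The connection between teaching and set cover is due to Goldman and Kearns [3]. Global preferences were studied in [4] and local ones in [2]. From [2] we take the notion of a shortcut and the use of Condition 2 to hold the learner still. Mansouri et al. [5] optimize over preference functions, and ten Cate et al. [6] determine which temporal fragments have finite teaching sets. Neither addresses approximation for a given local learner, and we know of no improvement of the guarantee in [1, 2]. Balbach and Zeugmann [7] proved NP-hardness in a different model with restricted hypothesis changes.

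Our compression is related in spirit to Savitch's recursion [8] and to sparse covers [9]. Algorithm 2 follows Knuth's generalization of Dijkstra's algorithm [10]. Encoding quantified formulas as games on graphs is standard; see, e.g., [11].

## 2 Parametric Linear Temporal Logic

We use the fragment pLTL$_f$ of [1]:
$$\phi:=\top\mid\pi\mid\neg\phi\mid\phi_1\wedge\phi_2\mid F_{\le\tau}\phi\mid G_{\le\tau}\phi .$$
Formulas are evaluated on trajectories $\rho=s_0\cdots s_{|\rho|-1}$ over a finite state set, in a strong and a weak view. At a time $t<|\rho|$, a predicate $\pi$ holds in either view exactly when it is true of $s_t$. At later times it holds weakly but not strongly. The formula $\neg\phi$ holds in one view when $\phi$ fails in the other. Within each view, $\wedge$ is conjunction, and $F_{\le\tau}$ and $G_{\le\tau}$ quantify existentially and universally over $[t,t+\tau]$. Satisfaction by a trajectory refers to time 0.

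## 3 Teaching pLTL$_f$ Formulas with Plans

### 3.1 Teaching Model

The input consists of the states, a set $\Phi$ of $n$ formulas, a target $\phi^*\in\Phi$, an initial hypothesis $\phi^0\in\Phi\setminus\{\phi^*\}$, a preference function $\sigma:\Phi\times\Phi\to\mathbb R_{>0}$, and a length bound $L$ in unary. We write $\tilde\Phi=\{\phi:\sigma(\phi;\phi^0)\le\sigma(\phi^*;\phi^0)\}$.

A positive demonstration is a trajectory of length at most $L$ that strongly satisfies $\phi^*$. It *eliminates* $\phi$ if it strongly satisfies $\neg\phi$. A negative demonstration strongly satisfies $\neg\phi^*$, and eliminates $\phi$ if it strongly satisfies $\phi$. Let $E(z)\subseteq\Phi\setminus\{\phi^*\}$ be the set eliminated by $z$, and let $E(D)$ be the union over a sequence $D$. The cost $c(z)$ is 1 for the *accumulated-number* (AN) cost, and the length of $z$ for the *accumulated-length* (AL) cost.

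As in the proof of [1, Theorem 3], the learner keeps its hypothesis $\phi$ until $\phi$ is eliminated. It then moves to a surviving formula that minimizes $\sigma(\cdot;\phi)$, with ties broken by an adversary. The teacher observes each move, and the session ends at $\phi^*$.

Let $\mathrm{Cost}(\mathcal T)$ be the worst-case cost of a teacher $\mathcal T$. The *teaching complexity* is $C=\min_{\mathcal T}\mathrm{Cost}(\mathcal T)$, which we assume finite. Demonstrations that eliminate nothing new can be omitted, so $C\le n$ for AN and $C\le nL$ for AL.

The two conditions are as follows.

1. For all $\phi,\phi',\phi''$, if $\sigma(\phi';\phi)\le\sigma(\phi'';\phi)\le\sigma(\phi^*;\phi)$, then $\sigma(\phi'';\phi')\le\sigma(\phi^*;\phi')$.
2. For every demonstration $z$ and nonempty $Y\subseteq E(z)$, some demonstration $z'$ has $E(z')=Y$ and $c(z')\le c(z)$.

We call the replacement of $z$ by $z'$ *trimming*. Trimming to the empty set means omitting $z$. The inequality $c(z')\le c(z)$ is automatic for AN. It is not written in [1], but Theorem 3(b) below shows that an AL guarantee needs it.

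### 3.2 TLP: Computing Plans by Integer Programming

**Definition 1.** A *plan* is an acyclic directed graph. Each node $q$ carries a hypothesis $\phi_q\ne\phi^*$, sets $K_q,A_q\subseteq\Phi$, and a sequence $D_q$ of at most $n$ demonstrations, of which only the last may eliminate $\phi_q$. The start node has hypothesis $\phi^0$ and $K_q=\emptyset$.

Put $K=K_q\cup E(D_q)$ and $A=A_q\setminus E(D_q)$. If $\phi_q\notin E(D_q)$, the only *response* at $q$ is $\phi_q$. Otherwise, the responses are the $\phi\notin K$ with $\sigma(\phi;\phi_q)\le\sigma(\psi;\phi_q)$ for all $\psi\in A$. Every response $\phi\ne\phi^*$ must have an arc to a node $q'$ with
$$\phi_{q'}=\phi,\qquad K_{q'}\subseteq K,\qquad A_{q'}\subseteq A .$$
The *value* of the plan is the largest total cost along a path from the start node.

Intuitively, $K_q$ is known to be eliminated, $A_q$ is known to survive, and everything else is forgotten.

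> **Algorithm 1: Teaching of pLTL$_f$ Formulas with Plans (TLP), with size bound $M$**
> 1. Find a plan of least value among those with at most $M$ nodes.
> 2. Beginning at the start node, show $D_q$ and follow the arc for the observed hypothesis. Stop at $\phi^*$.

By induction, on arrival at $q$ the learner holds $\phi_q$, the set $K_q$ is eliminated, and $A_q$ survives. The observed hypothesis is therefore always a response, and the cost of TLP is at most the value of its plan.

A proposed plan and its value can be checked in time polynomial in $M$ and the input size. By the Cook–Levin encoding, Step 1 is a single 0–1 integer program of size polynomial in these quantities.

## 4 Adaptive Teaching under Arbitrary Preferences

### 4.1 Teaching Complexity

**Definition 2.** A formula $\phi'$ is a *shortcut* to $\psi$ if, for some $\phi,\phi''$,
$$\sigma(\phi';\phi)\le\sigma(\phi'';\phi)\le\sigma(\psi;\phi)\quad\text{and}\quad\sigma(\psi;\phi')<\sigma(\phi'';\phi').$$
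The *ranking* at $\phi$ is the weak order induced by $\sigma(\cdot;\phi)$. The *shortcut depth* $d$ is the largest length of a sequence of distinct formulas $\psi_1=\phi^*,\psi_2,\dots,\psi_d$ such that each $\psi_{i+1}$ is a shortcut to $\psi_i$, and the rankings at $\psi_2,\dots,\psi_d,\phi^0$ are pairwise different.

Condition 1 implies $d=1$. In general, $d$ is at most the number of different rankings.

**Theorem 1.** *Assume Condition 2, and let $\sigma$ be arbitrary. The following hold for both costs.*

*(a) With $M=1+2n^3(nL)^3$,*
$$\mathrm{Cost}(\mathrm{TLP})\le\min\Big\{d,\ O\big(\log^2(2C)\,(\log\log(4nC))^2\big)\Big\}\cdot C .$$

*(b) With $M=1+n(n^2L)^{\lceil\log_2 (nL)\rceil}$,*
$$\mathrm{Cost}(\mathrm{TLP})\le\big(1+\kappa\lceil\log_2C\rceil\big)\,C,$$
*where $\kappa=1$ for AN and $\kappa=2$ for AL.*

Under both conditions, part (a) gives an optimal teacher. The substance of the theorem lies in the bounds that do not involve $d$. If every non-target formula in $\tilde\Phi$ can be eliminated, then $C\le|\tilde\Phi|$ for AN, by eliminating these formulas singly and $\phi^0$ last. The ratio in (b) is then below $2(\ln|\tilde\Phi|+1)$, even without Condition 1.

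For global preferences, TLP is optimal without either condition. Indeed, a cheapest cover of $(\tilde\Phi\cup\{\phi^0\})\setminus\{\phi^*\}$ is then an optimal teacher, and it forms a plan with one node per step and possible current hypothesis.

### 4.2 Teaching with Computed Oracles

The programs of TLP are larger than those of TLIP. We next allow only *single-demonstration programs*. These either maximize $|E(z)\cap Y|/c(z)$ for a given $Y$, or trim a given demonstration.

Let $f(Y)$ be the cost of the greedy cover of $Y$ by elimination sets, with $f(Y)=\infty$ if there is no cover. For $\phi^*\in W\subseteq\Phi$ and $\phi\notin W$, define the *obstacles*
$$\mathrm{Obs}(\phi,W)=\{\phi\}\cup\{\psi\notin W:\ \sigma(\psi;\phi)\le\min_{w\in W}\sigma(w;\phi)\}.$$
Algorithm 2 computes sets $W(\phi)$ of intermediate targets, which replace the oracle assumed in [1, 2].

> **Algorithm 2: Teaching with a Computed Oracle**
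> 1. Set $\psi_1=\phi^*$ and $v(\psi_1)=0$. Write $W_j=\{\psi_1,\dots,\psi_j\}$.
> 2. For $i=1,\dots,n-1$, minimize $v(\psi_j)+f(\mathrm{Obs}(\phi,W_j))$ over $\phi\notin W_i$ and $j\le i$. For a minimizer, set $\psi_{i+1}=\phi$ and $W(\phi)=W_j$, and let $v(\phi)$ be the minimum.
> 3. Whenever the learner holds $\phi\ne\phi^*$, trim the cover of $\mathrm{Obs}(\phi,W(\phi))$ to a partition of that set. Show its parts, ending with the one that contains $\phi$. Omit parts that are already eliminated.

**Theorem 2.** *Under Condition 2, the teacher $\mathcal T$ of Algorithm 2 satisfies, for both costs,*
$$\mathrm{Cost}(\mathcal T)\le\big(1+\ln|\tilde\Phi|+(d-1)(1+\ln n)\big)\,C .$$
*For AN, also $\mathrm{Cost}(\mathcal T)\le\sqrt{n(1+\ln n)}\;C$.*

For $d=1$, this removes the factor 2 from the bound of [1, 2].

## 5 Limits of Adaptive Teaching

**Theorem 3.** *The following hold for both costs and every fixed $\epsilon>0$.*

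*(a) Computing $C$ is PSPACE-hard under Condition 2.*

*(b) Approximating $C$ within $n^{1-\epsilon}$ is PSPACE-hard under Condition 1. For AL, this remains true if Condition 2 is also assumed without its cost inequality.*

*(c) There is an absolute constant $c_0>0$ such that, unless P = NP, no polynomial-time teacher with access to single-demonstration programs guarantees any of these ratios under Condition 2:*

- *$(1-\epsilon)\ln|\tilde\Phi|$ when $d=1$;*
- *$c_0d_0\ln n$ when $d\le d_0$, for any fixed $d_0$;*
- *$n^{1/2-\epsilon}$ in general.*

Consider a polynomial-time teacher that may solve arbitrary integer programs of polynomial size. The assertion that all its sessions stay below a given cost is in $\Pi_2^p$. Hence, unless $\mathrm{PSPACE}=\Pi_2^p$, part (a) rules out exact optimality in Theorem 1(a), and part (b) rules out dropping Condition 2. Part (c) shows that Theorem 2 is essentially tight, and that single-demonstration programs cannot achieve the ratios of Theorem 1.

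## 6 Conclusion

Near-optimal adaptive teaching by integer programming needs no assumption on the preference function. The remaining assumption, Condition 2, is restrictive, but it cannot be dropped in general. Our results concern worst-case guarantees and program sizes, and we make no claim about solver running times. We leave open whether programs of polynomial size can achieve a single logarithm for all preferences.

## APPENDIX: Theoretical Proofs

### Proof of Theorem 1

We begin with two lemmas.

**Lemma 1.** *Run Algorithm 2 with any covers such that $f(Y)$ is at most $\alpha(|Y|)$ times the cost of a cheapest cover of $Y$, where $\alpha$ is nondecreasing. Then, for some $k\le\min\{d,C\}$, its cost is at most*
$$v(\phi^0)\le\big(\alpha(|\tilde\Phi|)+(k-1)\alpha(n)\big)C .$$

*Proof.* The values $v(\psi_i)$ are nondecreasing, because each candidate in iteration $i$ either was available in the previous iteration or has $j=i$. By construction,
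$$v(\phi)\le v(\psi_j)+f(\mathrm{Obs}(\phi,W_j))\qquad\text{for all }\phi\notin W_j. \tag{1}$$
If $W(\phi)$ survives when the learner reaches $\phi$, Step 3 spares it and moves the learner to some $\phi'\in W(\phi)$. Since $W(\phi')\subsetneq W(\phi)$, induction bounds the remaining cost by $v(\phi)$.

Now play an optimal teacher against the adversary that always picks the permitted $\psi_i$ of largest index. Let $h_0=\phi^0,\dots,h_T=\phi^*$ be the successive distinct hypotheses, and let $K$ be the set eliminated by the end. Then $T\le C$, and $K$ has a cover of cost at most $C$.

Fix $u\ge1$ and write $h_u=\psi_j$. Call $t<u$ *clear* if every $g\notin K$ with $\sigma(g;h_t)\le\sigma(h_u;h_t)$ lies in $W_j$. The adversary's rule makes $u-1$ clear. Let $t$ be the first clear index. Either $h_t\in W_j$, or $\mathrm{Obs}(h_t,W_j)\subseteq K$. By monotonicity or (1),
$$v(h_t)\le v(h_u)+\alpha(n)C .$$
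If $t=0$, we may replace $n$ by $|\tilde\Phi|$, since the obstacles lie in $(\tilde\Phi\cup\{\phi^0\})\setminus\{\phi^*\}$.

If $t>0$, then $t-1$ is not clear, so some $g\notin K\cup W_j$ satisfies
$$\sigma(h_t;h_{t-1})\le\sigma(g;h_{t-1})\le\sigma(h_u;h_{t-1}).$$
The first inequality holds because $g$ survives. As $t$ is clear, $\sigma(h_u;h_t)<\sigma(g;h_t)$. Thus $h_t$ is a shortcut to $h_u$. Clearness depends only on the ranking, so the ranking at $h_t$ differs from all earlier ones.

Start with $u=T$ and repeatedly replace $u$ by $t$. This gives $T=u_1>\dots>u_{k+1}=0$, where $h_{u_1},\dots,h_{u_k}$ is a sequence as in Definition 2. Hence $k\le\min\{d,C\}$, and summing the $k$ inequalities proves the lemma. ∎

**Lemma 2.** *Let a family of subsets cover a set $P$ of size $p$, and let $2^{2^r-1}>p$. There are subfamilies $\mathcal F_1,\dots,\mathcal F_r$, called layers, such that the unions $U_s$ of the first $s$ layers satisfy $U_r=P$ and*
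$$\sum_{s=1}^r\ \sum_{Y\in\mathcal F_s}|Y\setminus U_{s-1}|^2\le2p^2 .$$

*Proof.* Put $\delta_s=2^{1-2^s}$, so that $\delta_0=1$ and $\delta_{s-1}^2=2\delta_s$. Build $\mathcal F_s$ by adding sets with more than $\delta_sp$ uncovered elements for as long as possible. Each added set $Y$ satisfies
$$|Y\setminus U_{s-1}|^2\le\delta_{s-1}^2p^2=2p\cdot\delta_sp .$$
This is at most $2p$ times the number of elements that $Y$ newly covers, and summing gives the inequality. Since $\delta_rp<1$, nothing remains uncovered. ∎

**The bound $dC$.** Apply Lemma 1 with cheapest covers, so that $\alpha=1$. The resulting teacher is a plan with at most one node per hypothesis, $K_q=\emptyset$ and $A_q=W(\phi_q)$. Every response at $q$ lies in $W(\phi_q)$, so the value is at most $v(\phi^0)\le dC$.

For the other bounds, assume $C\ge2$, since otherwise one node suffices. The plan will imitate an optimal teacher along a small collection of stored histories. When it switches histories, it shows the parts that changed, trimmed to spare every hypothesis it may still need.

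**Histories.** Fix an optimal teacher whose every demonstration eliminates something new. A *history* $H$ is an unfinished initial part of one of its sessions. It has a current hypothesis $\phi(H)$, an eliminated set $K(H)$, a cost so far $t(H)\in[0,C)$, and a next demonstration $z(H)$.

We call $t(H)$ the *time* and $(\phi(H),t(H))$ the *pair* of $H$. Let $R(H)$ be the set of pairs of all histories extending $H$, including $H$ itself. No hypothesis occurring in $R(H)$ belongs to $K(H)$.

**Parameters.** We use integers $r$ and $b$, and put $m=\lceil\log_bC\rceil$ and $B_j=b^{m-j}$.

- For (a), $r$ is the least power of two with $2^{2^r-1}>nC$, and $b=4r$. Let $a$ be the least power of two with $a\ge8rm$, and put $g_j=\max\{1,B_j/a\}$.
- For (b), $r=1$, $b=2$ and $g_j=1$.

A *$j$-block* is an integer interval $[iB_j,(i+1)B_j)$. Let $\lfloor x\rfloor_j$ be the largest multiple of $g_j$ not exceeding $x$. In both cases, $g_{j+1}$ divides $g_j$.

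**A tree of cells.** A *cell* of level $j$ is a triple $(H,I,P)$. Here $I$ is the $j$-block containing $t(H)$, and $P$ is a nonempty subset of $R(H)$ with times in $I$. The root consists of the empty history, $[0,B_0)$, and all pairs.

To split a cell $(H,I,P)$ of level $j-1<m$, consider each $j$-block $I'\subseteq I$. Let $P'$ consist of the pairs of $P$ with times in $I'$. It is covered by the sets $R(H')\cap P'$, where $H'$ ranges over the minimal extensions of $H$ with $t(H')\in I'$. For (a), select layers from these sets by Lemma 2. For (b), select one set containing each pair, and put them all in one layer.

A set selected in layer $s$ yields the child
$$\big(H',\ I',\ (R(H')\cap P')\setminus U_{s-1}\big).$$
Within the parent, this child and all its pairs receive the *rank* $(\min I',-s)$, ordered lexicographically. Each pair of $P$ lies in some child and has exactly one rank.

A leaf has level $m$ and contains only the pair of its own history. For (a), Lemma 2 shows that $\sum|P|^2$ at most doubles from one level to the next. There are thus at most $2^m(nC)^2\le2n^2C^3$ leaves. For (b), there are at most $(nC)^m$.

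**Protected hypotheses.** Fix a leaf $\ell$, and let $(H_j,I_j,P_j)$, $0\le j\le m$, be the cells on its path from the root. Write
$$H=H_m,\qquad t=t(H),\qquad t'=t+c(z(H)).$$
Let $X_j$ consist of the pairs of $P_{j-1}$ whose rank exceeds that of the level-$j$ cell. Then
$$R(H_j)\subseteq P_j\cup X_1\cup\dots\cup X_j. \tag{2}$$
This holds for $j=0$. For the induction step, $R(H_j)\subseteq R(H_{j-1})$, and a pair of $R(H_j)\cap P_{j-1}$ lies in a later $j$-block, in an earlier layer of $I_j$, or in $P_j$. In the first two cases it belongs to $X_j$.

Define
$$A_j=\{\phi:(\phi,u)\in X_j\text{ for some }u\ge\lfloor t'\rfloor_j\},\qquad A(\ell)=\{\phi^*\}\cup A_1\cup\dots\cup A_m .$$
A history that extends $H$ by one step has time $t'$, so its pair is not in $P_m$. By (2),
$$A(\ell)\text{ contains every hypothesis that can follow }H\text{ after }z(H). \tag{3}$$

**Transitions.** For each $\phi\in A(\ell)\setminus\{\phi^*\}$, fix $i$ and $u\ge\lfloor t'\rfloor_i$ with $(\phi,u)\in X_i$. Choose a leaf $\hat\ell$ with pair $(\phi,u)$ below the level-$(i-1)$ cell of $\ell$. We call $\ell\to\hat\ell$ a *transition of level $i$*, and mark the data of $\hat\ell$ with hats. The transition keeps the cells of levels less than $i$ and increases the rank at level $i$. Transitions therefore form no cycle.

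For every $j$,
$$\hat X_j\subseteq X_{\min(i,j)}\qquad\text{and}\qquad\lfloor\hat t'\rfloor_j\ge\lfloor t'\rfloor_{\min(i,j)}. \tag{4}$$
The inclusion is an equality for $j<i$. For $j=i$ it follows from the increase in rank, and for $j>i$ from $\hat X_j\subseteq\hat P_i\subseteq X_i$. For the inequality, the right side is a multiple of $g_j$ and is at most $\lfloor t'\rfloor_i\le u<\hat t'$. It follows from (4) that
$$A(\hat\ell)\subseteq A(\ell). \tag{5}$$

**The plan.** Let $\Sigma_j$ be the sequence of demonstrations between $H_{j-1}$ and $H_j$, and put $Z_j=E(\Sigma_j)\setminus A(\ell)$. For $i>j$ we have $X_i\subseteq R(H_j)$, so $A_i$ is disjoint from $E(\Sigma_j)$. Hence
$$Z_j=E(\Sigma_j)\setminus(A_1\cup\dots\cup A_j). \tag{6}$$
In particular, $Z_j$ is determined by the level-$j$ cell, as a vertex of the tree, and by $\lfloor t'\rfloor_j$.

A *round* at $\ell$ first *replays* $\Sigma_j$ for each $j$ such that $Z_j$ differs from its value in the previous round. The first round replays every $\Sigma_j$. The round then shows $z(H)$. All these demonstrations are trimmed by removing $A(\ell)$ from their elimination sets. There are at most $n$ of them, and only the last can eliminate $\phi(H)$. After the round, the set
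$$K(\ell)=\big(K(H)\cup E(z(H))\big)\setminus A(\ell)$$
is eliminated, because each $Z_j$ that was not replayed lies in the corresponding set of the previous round.

The start node performs the round at a leaf $\ell_0$ with pair $(\phi^0,0)$, with $A_q=A(\ell_0)$. Each transition $\ell^-\to\ell$ gives one further node. It performs the round at $\ell$, with
$$\phi_q=\phi(H),\qquad K_q=K(\ell^-),\qquad A_q=A(\ell).$$
Its arcs lead to the nodes of the transitions out of $\ell$, and likewise for the start node. Each leaf has at most $n$ transitions, so the stated bounds on $M$ suffice.

By (5) and the description of $K(\ell)$, it remains to check that every response lies in $A(\ell)$.

- Suppose the round does not eliminate $\phi(H)$. Then $\phi(H)\in A(\ell)$ or $\phi(H)\notin E(z(H))$. In the latter case, (3) again gives $\phi(H)\in A(\ell)$.
- Suppose it does, and let $\phi\notin A(\ell)$ be a response. Since $\phi\notin K(\ell)$, we have $\phi\notin K(H)\cup E(z(H))$. By (3), $\phi$ is ranked at least as high as the hypotheses that can follow $H$. It is therefore one of them, which contradicts (3).

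We have obtained a plan. To bound its value, fix a path from the start node. A *$j$-stretch* is a maximal run of consecutive rounds with the same level-$j$ cell.

**The value in (b).** Since $g_j=1$, every transition has $\hat t\ge t'$. The demonstrations $z(H)$ thus cost at most $C$ in total. As $r=1$, each $j$-block contains at most one $j$-stretch, and all pairs in $X_1,\dots,X_j$ have times after $I_j$.

By (6), $Z_j$ is constant in a $j$-stretch as long as $t'\le1+\max I_j$. This inequality can fail only in the last round of the stretch, and it never fails for AN. So $\Sigma_j$ is replayed at most $\kappa$ times per stretch.

If $I_j$ is the first half of $I_{j-1}$, minimality gives $H_j=H_{j-1}$, and $\Sigma_j$ is empty. Otherwise $\Sigma_j$ costs at most $|I_{j-1}\cap[0,C)|$. Replays therefore cost at most $\kappa C$ per level, and the value is at most $(1+\kappa m)C$.

**The value in (a).** List the numbers $t,t'$ of the successive rounds. This sequence starts at 0 and stays in $[0,C]$. Let $\beta$ be the sum of its decreases. Its increases sum to at most $T:=C+\beta$, so the demonstrations $z(H)$ cost at most $T$.

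Let $N_j$ be the number of $j$-stretches. Within a $(j-1)$-stretch, the level-$j$ rank increases whenever the level-$j$ cell changes. If the increases of the sequence during that stretch sum to $x$, it meets at most $2+x/B_j$ of the $j$-blocks, each with at most $r$ ranks. Hence
$$N_j\le r\,(2N_{j-1}+T/B_j),\qquad\text{that is,}\qquad N_jB_j\le\tfrac12N_{j-1}B_{j-1}+rT .$$
Since $N_0B_0\le bC\le4rT$, induction gives
$$N_jB_j\le4rT. \tag{7}$$
A transition of level $j$ causes a decrease of at most $g_j-1\le B_j/a$, and there are at most $N_j$ such transitions. By (7), $\beta\le4rmT/a\le T/2$. Thus $T\le2C$.

Within a $j$-stretch, $\lfloor t'\rfloor_j$ is nondecreasing by (4). It takes at most $2+x/g_j$ values, where $x$ is the sum of the increases during the stretch. By (6), the number of replays at level $j$ is at most
$$2N_j+T/g_j\le(8r+a)T/B_j\le2aT/B_j .$$
Each costs at most $B_{j-1}=bB_j$. Since $a<16rm$, the value is at most
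$$T(1+2abm)\le2C\,(1+128r^2m^2).$$
Finally, $r=O(\log\log(4nC))$ and $m\le\log_2(2C)$. ∎

### Proof of Theorem 2

The greedy algorithm for weighted set cover on $p$ elements has ratio at most $1+\ln p$ [12]. Lemma 1 with this $\alpha$ gives the first bound. Since $k\le C$, it also gives $\mathrm{Cost}(\mathcal T)\le(1+\ln n)C^2$. For AN we have $\mathrm{Cost}(\mathcal T)\le n$, as each demonstration eliminates something new. The geometric mean of these two estimates is the second bound. ∎

### Proof of Theorem 3

**Realization by formulas.** Each construction specifies $n$ hypothesis names and a list $\mathcal G$ of sets of non-target names. Take the names and the members of $\mathcal G$ as states. Let the predicate $\pi^*$ hold everywhere, $\alpha_h$ at the members of $\mathcal G$ containing $h$, and $\beta_h$ at the state $h$ only.

Set $\phi^*=\pi^*$, $L=n+1$, and $\eta_h=F_{\le n}\beta_h\wedge G_{\le n}\pi^*$. A demonstration strongly satisfies $\eta_h$ exactly when it has length $n+1$ and visits $h$. We represent each non-target name $h$ in one of three ways, using the name of the target as a padding state.

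- **R1:** $\neg(\alpha_h\wedge\eta_h)$. The nonempty elimination sets are the nonempty subsets of members of $\mathcal G$, all at length $n+1$. Condition 2 holds, and it suffices to count demonstrations.
- **R2:** $\neg\alpha_h$. The nonempty elimination sets are the members of $\mathcal G$, all available at length 1.
- **R3:** $\neg\alpha_h\wedge\neg\eta_h$. Demonstrations of length at most $n$ act as in R2. Every set of non-target names is available at length $n+1$.

**Graph learners.** In (a) and (c) we use R1 and a directed graph on the names. We put $\sigma(h';h)=1$ if $h\to h'$, and $\sigma(h';h)=2$ otherwise. The list $\mathcal G$ contains all non-target singletons. There are also $J$ isolated *junk* vertices, which lie in no other member of $\mathcal G$.

The adversary picks junk whenever it can. If a session ends after fewer than $J$ demonstrations, some junk survives throughout. A move not along an arc would then keep the learner in junk forever. In such a session, the learner therefore follows a simple directed path from $\phi^0$ to $\phi^*$.

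**Part (a).** Take a quantified 3-CNF formula with variables $x_1,\dots,x_k$ in quantifier order. Deciding its truth is PSPACE-complete [14]. Put $w=3k+6$ and $J=(k+1)w$. For each literal $\xi$, create a set $V_\xi$ of $w$ vertices without outgoing arcs. Let $\phi^0=a_1$, and add the arcs
$$a_i\to y_\xi\to V_\xi\cup\{a_{i+1}\}\quad(\xi\in\{x_i,\bar x_i\}),\qquad a_{k+1}\to b_e\to y'_\xi\to V_\xi\cup\{\phi^*\}\quad(\xi\text{ in clause }e).$$
Replace each $b_e$, and each $y_\xi$ of a universal variable, by $J$ copies.

Suppose the formula is true. The teacher selects existential literals, and finally a true literal of the clause, by eliminating the alternatives. It eliminates $V_\xi$ before the learner leaves $y_\xi$. This takes at most $k(w+3)+5<J$ demonstrations.

Suppose it is false. The adversary plays a falsifying strategy, picks a false clause, and enters a set $V_\xi$ whenever possible. In a session of fewer than $J$ demonstrations, a copy of each desired choice survives. Reaching $\phi^*$ then requires eliminating $V_\xi$ for $k$ true literals and one false literal. This takes $J$ demonstrations, a contradiction.

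**Part (b).** From the same formula, build a graph on a vertex set $Y$, with $\phi^0=a_1$. For $\xi\in\{x_i,\bar x_i\}$, it has arcs $a_i\to y_\xi\to a_{i+1}$ if $x_i$ is universal, and $a_i\to p_\xi\to y_\xi\to a_{i+1}$ otherwise. After $a_{k+1}$ comes one layer per clause, consisting of its literal occurrences, and then a vertex $g$. Consecutive layers from $a_{k+1}$ to $g$ are completely joined.

Add two traps $t_1,t_2$, the target, and $J$ junk names. From a vertex of $Y$, let $\sigma$ be 1 on its out-neighbors, 2 on the rest of $Y\cup\{t_1,t_2\}$, 3 on the target, and 4 on junk. From every other name, let $\sigma$ be 1 on junk and 2 elsewhere.

Condition 1 holds. Its conclusion is always true when $\phi''$ is not junk. When $\phi''$ is junk, its premise forces $\phi\notin Y$ and then forces $\phi'$ to be junk, so the conclusion is again true.

The list $\mathcal G$ contains:

- for each $\xi$, the set consisting of $y_\xi$ and all occurrences of $\bar\xi$;
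- the singletons of the vertices of $Y$ other than the $y_\xi$, and the singletons of junk;
- the two sets $T_i=(Y\setminus\{g\})\cup\{t_i\}$.

Suppose the formula is true. At an existential variable, the teacher first eliminates the $p_\xi$ that its winning strategy rejects. Otherwise it shows the smallest set containing the current hypothesis. Each clause retains a true occurrence until it is reached, so the learner arrives at $g$. Showing $T_1$, $T_2$ and $\{g\}$ ends the session, at total cost at most $|Y|+2$.

Suppose it is false. The adversary picks a trap whenever it can, and otherwise plays a falsifying strategy. If its intended $y_\xi$ is already eliminated, it still records $\xi$ as chosen. If the learner reaches $a_{k+1}$ along arcs, then $y_\xi$ is eliminated for every chosen literal, and so is an entire clause layer. Hence the learner makes a move not along an arc before it reaches the last clause layer.

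Showing either $T_i$ before that layer causes such a move. At the first such move, at most one $T_i$ has therefore been shown, and the learner enters a surviving trap. It cannot reach $\phi^*$ until all junk is eliminated, so $C\ge J$.

Taking $J$ to be a large enough power of $|Y|$ gives the gap $n^{1-\epsilon}$ under R2. The same proof applies to AL under R3, since a session of cost below $J$ contains no demonstration of length $n+1$.

**Part (c).** We use the gap form of [13, Corollary 1.5]. For every fixed $\epsilon>0$, given a set cover instance of size $N$ and an integer $t$, it is NP-hard to distinguish cover number at most $t$ from cover number above $(1-\epsilon)t\ln N$.

For the first ratio, use uniform preferences on the elements and a target, as in [3]. Then $d=1$. Against an adversary that avoids the target, a session ends exactly when a cover has been shown.

For the other ratios, use the gap $\frac12\ln N$. Two-coloring a hypergraph with edges of size at most three, so that no edge is monochromatic, is NP-complete [14, SP4]. We can thus compute such a hypergraph $(X,\mathcal E)$, of size $N^{O(1)}$, that is two-colorable exactly when the cover number is at most $t$.

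Let $(U,\mathcal F)$ consist of $k$ disjoint copies of the set cover instance. Put $\tau=\frac12kt\ln N$ and $J=k|U|$. For $1\le i\le k$, $s\in\{0,1\}$, $e\in\mathcal E$, $x\in X$ and $u\in U$, take the arcs
$$a_i^s\to b^s_{i,e,u}\to y^s_{i,x}\ \ (x\in e),\qquad y^0_{i,x}\to p_{i,x,u}\to g_{i,x,u}\to a_i^1,\qquad y^1_{i,x}\to g_{i,x,u},\qquad y^1_{i,x}\to a^0_{i+1}.$$
Let $\phi^0=a_1^0$ and $\phi^*=a^0_{k+1}$. For each $Q\in\mathcal F$, add to $\mathcal G$ the set of all $g_{i,x,u}$ with $u\in Q$. Then $n\le k^2N^{O(1)}$, and single-demonstration programs can be solved by scanning $\mathcal G$.

A shortcut to $h$ must have an arc to $h$. Any five consecutive vertices of a path include one of the $2k+1$ vertices $a_i^s$. Hence $d\le10k+5$.

*Small cover.* Fix a proper coloring with colors 0 and 1. With at most $kt$ demonstrations, eliminate exactly those $g_{i,x,u}$ for which $x$ has color 1. Thereafter eliminate the current hypothesis, except that at $b^s_{i,e,u}$ the successors $y^s_{i,x}$ with $x$ not of color $s$ are eliminated first. Each stage $i$ takes eight moves and at most four further demonstrations. The total is at most $13kt$.

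*Large cover.* Now $U$ needs more than $\tau$ sets, so $|U|>\tau$. When the learner leaves $a_i^0$, the adversary computes
$$D_x=\{u:g_{i,x,u}\text{ is eliminated}\},$$
and calls $x$ *heavy* if $|D_x|\ge\tau/2$. Since the hypergraph is not two-colorable, some edge $e$ is entirely heavy or entirely non-heavy. At both $a_i^0$ and $a_i^1$, the adversary picks a surviving $b^s_{i,e,u}$ if there is one. At $y^0_{i,x}$ it prefers $p_{i,x,u}$ with $u\in D_x$. At $y^1_{i,x}$ it prefers a vertex $g_{i,x,u}$. This strategy runs in polynomial time.

In a session that ends after fewer than $J$ demonstrations, each stage falls into one of three cases.

1. For some $s$, all $b^s_{i,e,u}$ were eliminated when the learner left $a_i^s$. This took $|U|>\tau$ singletons.
2. The learner passes $y^0_{i,x}$ for a heavy $x$. Every $p_{i,x,u}$ with $u\in D_x$ is a dead end and must be eliminated. This takes at least $\tau/2$ singletons.
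3. The learner passes $y^1_{i,x}$ for a non-heavy $x$. Every $g_{i,x,u}$ is now a dead end, because $a_i^1$ is eliminated. The demonstrations shown during this stage thus yield a cover of $U\setminus D_x$. Adding $|D_x|<\tau/2$ sets covers $U$, so more than $\tau/2$ of these demonstrations eliminate $g$-vertices.

No demonstration is counted in two stages. As $J>k\tau/2$, every session against this adversary takes at least $k\tau/2$ demonstrations.

Running a teacher of ratio below $k\ln N/52$ against this adversary therefore distinguishes small covers from large ones. (If it finds no edge $e$, the adversary plays arbitrarily.) For fixed $d_0\ge15$, take $k=\lfloor(d_0-5)/10\rfloor$. Then $\ln n=O(\ln N)$ with an absolute constant once $N\ge k$, which gives the second ratio. For $d_0<15$, the first ratio suffices. Taking $k$ to be a large enough power of $N$ gives $n^{1/2-\epsilon}$. ∎
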